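# Minimax rates for time-varying conditional heteroscedasticity when the lag coefficients may vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying ARCH and GARCH models replace constant coefficients by smooth curves. For $\iota$-Hölder curves bounded away from zero, Karmakar and Roy (2021) gave the posterior contraction rate $n^{-\iota/(2\iota+1)}$, up to logarithms. We determine how much of this rate survives when the lag coefficients may vanish. We consider first-order Gaussian models whose intercept is bounded above and below, and measure error by the average negative log-affinity. The minimax rate is $n^{-\iota/(2\iota+d)}$, with $d=1$ for tvARCH, $d=2$ for integrated tvGARCH and $d=3$ for tvGARCH. If the tvGARCH persistence is at most $s<1$, then $d=\max\{1,4/(2\alpha+1)\}$, where $\alpha$ is the tail index of a squared ARCH(1) process with coefficient $s$. An extra logarithmic factor appears at $\alpha=3/2$. The classical rate therefore holds exactly when $s<\pi^{1/3}/2\approx0.732$. The lower bounds apply to every estimator, and posteriors under suitable finitely supported priors attain them.

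**Keywords:** Boundary of the parameter space, Integrated GARCH, Minimax lower bound, Posterior contraction, Tail index, Volatility

## 1 Introduction

Long financial series are rarely described well by a single set of parameters. The ARCH model of Engle (1982) and the GARCH model of Bollerslev (1986) have therefore been extended to let their coefficients drift. The tvGARCH(1,1) model is
$$X_i=\sigma_iZ_i,\qquad \sigma_i^2=\mu(i/n)+a(i/n)X_{i-1}^2+b(i/n)\sigma_{i-1}^2 .$$
Setting $b=0$ gives tvARCH(1), and setting $b=1-a$ gives the integrated model tviGARCH(1,1). We ask how accurately these models can be learned when the lag coefficients $a,b$ range over their whole natural domain. We first review earlier work.

Kernel estimation of the curves was developed by Dahlhaus and Subba Rao (2006), Fryzlewicz et al. (2008), Rohan and Ramanathan (2013), Truquet (2017) and Karmakar et al. (2022). These papers obtain the usual rates of one-dimensional smoothing. The work closest to ours is Karmakar and Roy (2021), who place B-spline priors on the curves. In all three models they report the contraction rate $n^{-\iota/(2\iota+1)}$, up to logarithms, under very weak moment conditions. Their parameter spaces allow zero coefficients, but their theorems require every curve to exceed some $\rho>0$. The boundary is relevant in practice, since their NASDAQ fits have small $a$ and $a+b$ close to one.

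For constant coefficients, the boundary is known to be delicate. Francq and Zakoïan (2007) treat zero coefficients, where even the existence of the information matrix needs extra conditions. Berkes et al. (2005) describe nearly integrated sequences. The power tails of the volatility go back to Kesten (1973) and Goldie (1991). Deng et al. (2026) prove a minimax lower bound for a different problem, that of estimating a time-invariant, contractive, nonparametric volatility map. For independent data, Birgé (1986) found that smooth densities are harder to estimate in Hellinger distance when they may vanish. We know of no corresponding minimax theory for time-varying volatility models.

We make two contributions. First, we find the minimax rates up to constant factors. With a common smoothness $\iota$ they equal $n^{-\iota/(2\iota+d)}$, as if time had dimension $d$:

| Model | Range of $(a,b)$, with $a,b\ge0$ | $d$ |
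|---|---|---|
| tvARCH | $a<1$, $b=0$ | $1$ |
| tvGARCH | $a+b\le s$, where $s<\pi^{1/3}/2$ | $1$ |
| tvGARCH | $a+b\le s$, where $\pi^{1/3}/2<s<1$ | $4/(2\alpha(s)+1)\in(1,4/3)$ |
| tviGARCH | $a+b=1$, $a\ge\rho$, where $0<\rho<1$ | $4/3$ |
| tviGARCH | $a+b=1$ | $2$ |
| tvGARCH | $a+b<1$ | $3$ |

Positivity of the lag coefficients can thus be dropped at no cost in the first two rows. In the other rows, no prior achieves the classical rate uniformly.

Second, in the third, fourth and fifth rows the failure occurs at a single truth. For every sequence of priors there is a fixed triple of curves at which the posterior does not contract at the classical rate.

Section 2 defines the model classes, and Section 3 states the results. Section 4 explains the exponents and the limits of the results. The proofs are in Section 5, after the references.

## 2 Modeling

Let $Z_0,Z_1,\dots$ be independent $N(0,1)$ variables and let $\sigma_0^2=1$. We observe $X^{(n)}=(X_0,\dots,X_n)$, where $X_i=\sigma_iZ_i$ and
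$$\sigma_i^2=\mu(i/n)+a(i/n)X_{i-1}^2+b(i/n)\sigma_{i-1}^2,\qquad 1\le i\le n.\tag{2.1}$$
Write $\theta=(\mu,a,b)$, and let $f_\theta$ be the density of $X^{(n)}$.

For $\iota>0$, put $k=\lceil\iota\rceil-1$. The Hölder ball $\mathcal H^\iota(L)$ consists of the functions on $[0,1]$ whose derivatives of orders $1,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(\iota-k)$-Hölder with constant $L$. Fix $\iota_1,\iota_2,\iota_3,L>0$ and $M>1$.

**Assumptions (A):**

- (A.1) $\mu\in\mathcal H^{\iota_1}(L)$, $a\in\mathcal H^{\iota_2}(L)$ and $b\in\mathcal H^{\iota_3}(L)$.
- (A.2) $1\le\mu\le M$.
- (A.3) $a\ge0$, $b\ge0$ and $a+b\le1$.

Every class below consists of triples satisfying (A).

### 2.1 tvARCH model

The class $\mathcal A$ is defined by $b=0$ and $\sup a<1$.

### 2.2 tvGARCH model

The class $\mathcal G$ is defined by $\sup(a+b)<1$. For $0<s<1$, the subclass $\mathcal G_s$ is defined by $\sup(a+b)\le s$.

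### 2.3 tviGARCH model

Here $\iota_3=\iota_2$. For $0\le\rho<1$, the class $\mathcal I_\rho$ is defined by $b=1-a$ and $a\ge\rho$.

The ranges of $(a,b)$ in $\mathcal A$, $\mathcal G$ and $\mathcal I_0$ are those of the three parameter spaces of Karmakar and Roy (2021).

## 3 Large-sample properties

We measure error by the average negative log-affinity
$$r_n^2(f,g)=-\frac1n\log\int\sqrt{fg}.$$
Karmakar and Roy carry out their proofs in $r_n$ and then pass to $n^{-1}\int(\sqrt f-\sqrt g)^2$. The latter is at most $2/n$ for any two densities, so the comparison of rates has to be made in $r_n$.

**Definition.** A sequence $\epsilon_n$ is the *exact rate* on a class $\Theta$ if there are $c,C>0$ such that the following hold for all large $n$.

- **(L)** Every possibly randomized estimator $\hat f$ whose values are densities on $\mathbb R^{n+1}$ satisfies
$$\sup_{\theta\in\Theta}P_\theta\{r_n(\hat f,f_\theta)\ge c\epsilon_n\}\ge1/2 .$$
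- **(U)** There is a prior $\Pi_n$ on finitely many coefficient triples, not necessarily in $\Theta$, such that for every $T\ge1$,
$$\sup_{\theta\in\Theta}E_\theta\,\Pi_n\{\theta':r_n(f_{\theta'},f_\theta)\ge T\epsilon_n\mid X^{(n)}\}\le C/T^2 .$$
- **(F)** With the infimum taken over all densities $q$,
$$c\,n\epsilon_n^2\le\inf_q\sup_{\theta\in\Theta}KL(f_\theta,q)\le C\,n\epsilon_n^2 .$$

A posterior draw is a randomized estimator, so (L) applies to every prior. Factoring $q$ into conditional densities shows that (F) gives the minimax cumulative regret of one-step density forecasts under the logarithmic score.

Put
$$e_n(\iota,d)=n^{-\iota/(2\iota+d)}.$$
For $0<s\le1$, let $\alpha(s)$ be the positive root of $E(sZ_0^2)^\alpha=1$, that is, of
$$(2s)^\alpha\,\Gamma(\alpha+1/2)=\sqrt\pi .$$
The function $\alpha$ is decreasing, with $\alpha(1)=1$ and $\alpha(s_*)=3/2$ at $s_*=\pi^{1/3}/2$.

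### 3.1 tvARCH model

**Theorem 1.** *The exact rate on $\mathcal A$ is $\max\{e_n(\iota_1,1),e_n(\iota_2,1)\}$.*

### 3.2 tvGARCH model

**Theorem 2.** *(i) For $0<s<1$, the exact rate on $\mathcal G_s$ is $\max\{e_n(\iota_1,1),e_n(\iota_2,1),e_{n,s}\}$, where*
$$e_{n,s}=\begin{cases}e_n(\iota_3,1),&s<s_*,\\[2pt] e_n(\iota_3,1)\,(\log n)^{1/(4\iota_3+2)},&s=s_*,\\[2pt] e_n\big(\iota_3,\ 4/(2\alpha(s)+1)\big),&s>s_*.\end{cases}$$

*(ii) The exact rate on $\mathcal G$ is $\max\{e_n(\iota_1,1),e_n(\iota_2,3),e_n(\iota_3,3)\}$.*

### 3.3 tviGARCH model

**Theorem 3.** *(i) For $0<\rho<1$, the exact rate on $\mathcal I_\rho$ is $\max\{e_n(\iota_1,1),e_n(\iota_2,4/3)\}$.*

*(ii) The exact rate on $\mathcal I_0$ is $\max\{e_n(\iota_1,1),e_n(\iota_2,2)\}$.*

### 3.4 A fixed truth

In (L), the unfavorable truth may change with $n$. Contraction theorems usually keep it fixed, and the next result covers that setting.

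**Theorem 4.** *Let $\iota_1=\iota_2=\iota_3=\iota$. Let $\Theta$ be $\mathcal G_s$ with $0<s<1$, or $\mathcal I_\rho$ with $0\le\rho<1$, and let $\epsilon_n$ be its exact rate. For every sequence of priors $\Pi_n$ and every positive sequence $\eta_n\to0$, there is a $\theta_0\in\Theta$ such that*
$$\limsup_{n\to\infty}E_{\theta_0}\Pi_n\{\theta':r_n(f_{\theta'},f_{\theta_0})\ge\eta_n\epsilon_n\mid X^{(n)}\}\ge1/2 .$$

Consequently, for $\Theta=\mathcal I_\rho$, and for $\Theta=\mathcal G_s$ with $s>s_*$, no sequence of priors contracts at rate $n^{-\iota/(2\iota+1)}(\log n)^C$ at every member of $\Theta$, whatever the value of $C$.

## 4 Discussion and Conclusion

The exponents have a simple heuristic explanation. Change one coefficient by $\delta$ for $m$ consecutive steps. In a regular model this yields information of order $m\delta^2$. Three mechanisms yield more.

1. At $b=0$, a variance of order $1/\delta$ followed by an innovation with $Z_i^2\lesssim\delta$ reveals a change of size $\delta$ in $b$. This happens with frequency $\delta^{\alpha+1/2}$, which exceeds $\delta^2$ when $\alpha<3/2$.
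2. Near $(a,b)=(0,1)$, a change that preserves $a+b$ moves $\log\sigma_i^2$ like a random walk, by about $\delta\sqrt m$. The information is $m^2\delta^2$.
3. Near the same point, a change in $a+b$ moves $\log\sigma_i^2$ by about $\delta m$. The information is $m^3\delta^2$.

A Hölder curve can oscillate by $\delta\asymp(m/n)^\iota$ over $m$ steps. Setting the information equal to one gives the number $n/m=n\epsilon_n^2$ of features that must be learned. The upper bounds show that no curve is harder than these examples, however it moves through the parameter region.

Our results concern the law of the series and its forecasts, not $\ell_2$ recovery of the individual curves. They assume Gaussian innovations, one lag, a known initial variance and an intercept bounded away from zero. The priors in (U) depend on the class and serve to show that the lower bounds are sharp. We do not claim that B-spline priors attain these rates.

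## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Berkes, I., Horváth, L. and Kokoszka, P. (2005). Near-integrated GARCH sequences. *Ann. Appl. Probab.* 15.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31.

Dahlhaus, R. and Subba Rao, S. (2006). Statistical inference for time-varying ARCH processes. *Ann. Statist.* 34.

Deng, R., Shen, G. and Chan, N. H. (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

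Francq, C. and Zakoïan, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. *Stochastic Process. Appl.* 117.

Fryzlewicz, P., Sapatinas, T. and Subba Rao, S. (2008). Normalized least-squares estimation in time-varying ARCH models. *Ann. Statist.* 36.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. *J. Econometrics* 227.

Karmakar, S. and Roy, A. (2021). Bayesian modelling of time-varying conditional heteroscedasticity. *Bayesian Anal.* 16. arXiv:2009.06007.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

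Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Rohan, N. and Ramanathan, T. V. (2013). Nonparametric estimation of a time-varying GARCH model. *J. Nonparametr. Stat.* 25.

Truquet, L. (2017). Parameter stability and semiparametric inference in time varying auto-regressive conditional heteroscedasticity models. *J. R. Stat. Soc. B* 79.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## 5 Proof of Theorems

Throughout, $n$ is large. The constants $c,C>0$ and $\gamma\in(0,1)$ may change from line to line. They do not depend on $n$, on the time index or on the member of the class.

Write $\mu_i=\mu(i/n)$, and similarly $a_i$ and $b_i$. Put
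$$v_i=\sigma_i^2,\qquad W_i=Z_i^2,\qquad A_i=a_iW_{i-1}+b_i,\qquad\mathcal F_i=\sigma(X_0,\dots,X_i),$$
and let $W$ be a generic copy of $W_i$. Then $v_i=\mu_i+A_iv_{i-1}\ge1$ and $Ev_i\le2Mn$.

Let $h=\lceil\sqrt n\rceil$. The *window* of $i$ is $\{j\ge1:i-2h<j\le i\}$. By (A.1), $a_j$ and $b_j$ vary by $o(1)$ over a window, uniformly over the class.

For a second triple $\theta'$, let $v_i'$ solve (2.1) with coefficients $\theta'$ and the same data. Put
$$y_i=v_i'/v_i,\qquad D_i=v_i'-v_i.$$
Expectations are taken under $\theta$, so $v_i$ and $y_i$ are independent of $W_i$. Iterating (2.1) gives
$$v_i'=\sum_{j=1}^i(\mu_j'+a_j'X_{j-1}^2)\,b'_{j+1}\cdots b_i'+b_1'\cdots b_i' .\tag{5.1}$$
If $\mu'=\mu$, then $D_0=0$ and
$$D_i=\{(a_i'-a_i)W_{i-1}+b_i'-b_i\}v_{i-1}+b_i'D_{i-1}.\tag{5.2}$$

The Kullback–Leibler divergence is
$$KL(f_\theta,f_{\theta'})=\frac12\sum_{i=1}^nE\,\mathrm k(y_i),\qquad \mathrm k(y)=1/y-1+\log y.$$
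Let $\phi(y)=y+1/y-2=4\sinh^2(\frac12\log y)$. We have $\mathrm k\le\phi$, and $\mathrm k(y)\le\log^2y$ for $y\ge1/2$. Hence, whenever $|\log(y/\tilde y)|\le t\le1/2$,
$$\mathrm k(y)\le C\{\phi(\tilde y)+t^2\},\qquad\text{and}\qquad \mathrm k(y)\le2\log^2\tilde y+2t^2\ \text{ if }\tilde y\ge1.\tag{5.3}$$
All terms of (5.1) are nonnegative. So (5.3) applies whenever the corresponding terms for two triples agree up to factors in $[e^{-t},e^t]$.

### 5.1 General proof strategy

**Plan.** For a class $\Theta$ with claimed rate $\epsilon_n$, we verify three conditions.

- (i) (Net) There is a finite set $\mathcal N$ of triples with $\log|\mathcal N|\le Cn\epsilon_n^2$ such that $\min_{\theta'\in\mathcal N}KL(f_\theta,f_{\theta'})\le Cn\epsilon_n^2$ for all $\theta\in\Theta$.
- (ii) (Hypercube) For each term $e_n$ in the maximum defining $\epsilon_n$, there are an integer $K\asymp ne_n^2$, triples $\theta_\tau\in\Theta$ indexed by $\tau\in\{0,1\}^K$, and a density $f_*$, such that $KL(f_{\theta_\tau},f_*)\le K/64$.
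- (iii) (Separation) Suppose that $\tau_k=0$ and $\tau_k'=1$ for at least $K/16$ indices $k$. Then, with $\theta=\theta_\tau$ and $\theta'=\theta_{\tau'}$,
$$Ee^{-Q}\le e^{-cK},\qquad Q=\sum_{i=1}^n\min\{1,(y_i-1)^2\}.$$

The first lemma is standard; see Barron and Cover (1991), Yang and Barron (1999) and Ghosal et al. (2000).

**Lemma 1.** *Condition (i) implies (U) and the upper bound in (F).*

*Proof.* Let $\Pi_n$ be uniform on $\mathcal N$, and let $q$ be the corresponding mixture density. Then $KL(f_\theta,q)\le Cn\epsilon_n^2$, which is the upper bound in (F).

Put $t=T^2n\epsilon_n^2$. Since $E\log_+(f_\theta/q)\le KL(f_\theta,q)+1$, the event $f_\theta/q>e^t$ has probability at most $C/T^2$. A posterior probability is at most its square root. Off this event, the posterior mass of $\theta'$ is therefore at most $e^{t/2}(f_{\theta'}/f_\theta)^{1/2}$. Summing over the $\theta'$ with $r_n\ge T\epsilon_n$ and taking expectations gives at most $|\mathcal N|e^{-t/2}$. This is at most $e^{-t/4}\le4/T^2$ once $T$ exceeds a constant. ∎

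Since $r_n$ is not a metric, we use the list form of Fano's inequality for the lower bound.

**Lemma 2.** *Under (ii) and (iii), there is a set $\Omega\subset\{0,1\}^K$, depending only on $K$, such that every estimator satisfies*
$$\frac1{|\Omega|}\sum_{\tau\in\Omega}P_{\theta_\tau}\{nr_n^2(\hat f,f_{\theta_\tau})\ge cK\}\ge\frac12 .$$
*In particular, (L) and the lower bound in (F) hold.*

*Proof.* Let $\Lambda=f_{\theta'}/f_\theta$. Given $\mathcal F_{i-1}$, the $3/4$ power of its $i$th factor has conditional mean
$$p_i=y_i^{1/8}(3/4+y_i/4)^{-1/2}\le\exp[-c\min\{1,(y_i-1)^2\}].$$
The inequality holds because this function of $y_i$ has a unique, nondegenerate maximum, equal to one, at $y_i=1$, and tends to zero at $0$ and $\infty$.

Since $E(\Lambda^{3/4}/\prod p_i)=1$, Hölder's inequality gives $E\Lambda^{1/2}\le(E\prod p_i^2)^{1/3}$. By Jensen's inequality, every pair in (iii) therefore has affinity at most $e^{-3c_1K}$, for some $c_1\in(0,1/200]$.

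The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\Omega$ with $|\Omega|\ge2^{K/8}$ and pairwise Hamming distances at least $K/8$. Every two distinct members of $\Omega$ satisfy the hypothesis of (iii) in one of their two orders, and affinity is symmetric.

Let $\mathcal L$ be the list of $\tau\in\Omega$ with $\int(\hat ff_{\theta_\tau})^{1/2}>e^{-c_1K}$. By the Cauchy–Schwarz inequality,
$$|\mathcal L|^2e^{-2c_1K}\le\int\Big(\sum_{\tau\in\mathcal L}f_{\theta_\tau}^{1/2}\Big)^2\le|\mathcal L|+|\mathcal L|^2e^{-3c_1K}.$$
Hence $|\mathcal L|\le2e^{2c_1K}$ for large $K$.

Draw $\tau$ uniformly from $\Omega$. Let $p$ be the probability that $\tau\in\mathcal L$ when the data have density $f_{\theta_\tau}$. If the data instead have density $f_*$ and are independent of $\tau$, this probability is at most $2e^{2c_1K}2^{-K/8}\le e^{-K/16}$. Data processing and (ii) give $pK/16-\log2\le K/64$, so $p\le1/2$.

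For (F), take $\hat f=q$ nonrandom and use $KL\ge2nr_n^2$. ∎

**Construction of the nets.** A bounded subset of $\mathcal H^\iota(L)$ can be divided into at most $\exp(C\delta^{-1/\iota})$ cells of sup-norm diameter at most $\delta$ (Kolmogorov and Tikhomirov, 1959). We divide $\Theta$ into cells whose three coordinates have diameters at most $\delta_1=\epsilon_n$, $\delta_2$ and $\delta_3$. Our choices will always satisfy $\delta_j^{-1/\iota_j}\le Cn\epsilon_n^2$. In each cell we fix a representative $(\bar\mu,\bar a,\bar b)$ and build one member of $\mathcal N$ from it.

**Construction of the hypercubes.** Let $J=[0,1]$. Subintervals $J$ will be used for Theorem 4, and constants may then depend on $J$. Let $\iota$ be the smoothness of the curve being perturbed, and put
$$K=\lceil C_0ne_n^2\rceil,\qquad\delta=c_0K^{-\iota},\qquad m=\lfloor n|J|/(7K)\rfloor .$$
Each of $K$, $m$ and $1/\delta$ lies between two positive powers of $n$.

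Fix a smooth function with values in $[0,1]$ that is compactly supported in $(0,1)$ and equals one on $[1/4,3/4]$. Cut $J$ into $K$ equal pieces. Let $g_\tau$ be the sum of rescaled copies of this function on the pieces with $\tau_k=1$. For small $c_0$, we have $\delta g_\tau\in\mathcal H^\iota(L)$.

In each construction we shall show that $KL(f_{\theta_\tau},f_*)\le C(n\chi+1)$, where $C$ does not depend on $C_0$. Here $\chi$ is an explicit quantity that decreases polynomially in $K$, and $e_n$ is the rate at which $n\chi\asymp K$. A large $C_0$ then gives (ii). Once $C_0$ is fixed,
$$m\chi\asymp1.\tag{5.4}$$

The $k$th piece contains a *block* of times $t+1,\dots,t+3m$ on which $g_\tau(i/n)=\tau_k$. Call the block *active* if $\tau_k=0$ and $\tau'_k=1$. By successive conditioning, (iii) follows from the following property.

> **(B)** Given $\mathcal F_t$, each active block contributes at least $c$ to $Q$ with conditional probability at least $c$.

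### 5.2 KL support

We first prove a tail bound of Kesten–Goldie type that is uniform over time-varying coefficients.

**Lemma 3.** *Let $\theta$ satisfy (A), with $a+b\le s\le1$ and $b\le\beta<1$. Then $P(v_i>x)\le Cx^{-\alpha(s)}$ for all $x>0$.*

*Proof.* Write $\alpha=\alpha(s)\ge1$. Minkowski's inequality gives $\|A_j\|_\alpha\le s\|W\|_\alpha=1$. Strict concavity and compactness give $EA_j^{1/2}\le\gamma<1$.

Let $R_0=1$ and $R_k=A_i\cdots A_{i-k+1}$. Then $v_i\le M\sum_{k=0}^iR_k$. Since $R_k^\alpha$ is a supermartingale, $P(\max_kR_k>x)\le x^{-\alpha}$.

For $l\ge0$, let $N_l$ count the visits of $R_k$ to $(2^{-l-1}x,2^{-l}x]$. A return $j$ steps after the first visit requires a product of $j$ new factors to exceed $1/2$, which has probability at most $\sqrt2\gamma^j$. Therefore
$$P(N_l>2^{l/2})\le C(2^{-l}x)^{-\alpha}\gamma^{2^{l/2}} .$$
These probabilities sum to at most $Cx^{-\alpha}$. If none of these events occurs and $\max_kR_k\le x$, then $\sum_kR_k\le x\sum_l2^{-l/2}\le4x$. ∎

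Set $\psi_s(0)=0$. For $0<\delta\le1/2$, define
$$\psi_s(\delta)=\delta^2\int_1^{1/\delta}x^{1/2-\alpha(s)}\,dx\asymp\begin{cases}\delta^2,&s<s_*,\\ \delta^2\log(1/\delta),&s=s_*,\\ \delta^{\alpha(s)+1/2},&s>s_*.\end{cases}$$
Under the hypotheses of Lemma 3, integrating the tail gives
$$\delta^2E\min(v_i,1/\delta)^{3/2}\le C\psi_s(\delta).\tag{5.5}$$

The next lemma bounds the cost of rounding both lag coefficients upward.

**Lemma 4.** *Let $\theta$ be as in Lemma 3. Suppose that $\mu'=\mu$, $0\le a_i'-a_i\le\eta$ and $0\le b_i'-b_i\le\delta$ for all $i$, where $\eta$ and $\delta$ are small enough. Then $y_i\ge1$ and*
$$E\log^2y_i\le C\{\eta^2+\psi_s(\delta)+1/n\}.$$

*Proof.* Put $\beta'=(1+\beta)/2$. By (5.2),
$$0\le D_i\le(\eta+\delta)\sum_{k=1}^i(\beta')^{k-1}(1+W_{i-k})v_{i-k}.\tag{5.6}$$
In particular, $y_i\ge1$ and $Ey_i\le Cn$. Choose $a_0>0$ with $(3a_0+\beta)^2+2(3a_0)^2<1$. Either $a_j\le3a_0$ throughout the window of $i$, or $a_j\ge a_0$ throughout it.

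*The case $a_j\le3a_0$.* Here $\|A_j\|_2\le\gamma<1$ on the window. For $k\le h$, expand $v_{i-k}$ backward for $h$ steps, or to time zero. This writes it as a nonnegative variable with bounded $L^2$ norm, plus a nonnegative remainder with mean at most $2Mn\gamma^h$. Both are independent of $W_{i-k}$.

Thus (5.6) gives $D_i\le D^\circ+D^{\circ\circ}$, where both terms are nonnegative, $\|D^\circ\|_2\le C(\eta+\delta)$ and $ED^{\circ\circ}\le C/n$. The claim follows from
$$\log^2y_i\le\log^2(1+D_i)\le2(D^\circ)^2+2D^{\circ\circ}.$$

*The case $a_j\ge a_0$.* For $j$ in the window, put
$$U_j=\frac{\mu_j+a_j'X_{j-1}^2+b_j'v_{j-1}}{v_j},\qquad\lambda_j=\frac{b_j'v_{j-1}}{v_j}.$$
Then $y_j=U_j+\lambda_j(y_{j-1}-1)$ and $\lambda_j\le U_j$. Increments of a concave function decrease, so
$$y_j^{1/8}-1\le(U_j^{1/8}-1)+\lambda_j^{1/8}(y_{j-1}^{1/8}-1).\tag{5.7}$$
Moreover,
$$\lambda_j^{1/4}\le(1+a_0W_{j-1})^{-1/4}+(\delta/a_0)^{1/4}W_{j-1}^{-1/4}.$$
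The right side is independent of $y_{j-1}$. For small $\delta$, its mean is at most $\gamma^2<1$.

Next, $0\le U_j-1\le\eta/a_0+\xi$, where $\xi=\delta/(a_0W_{j-1}+1/v_{j-1})$. Hence $U_j^{1/8}-1\le\eta/a_0+\min(\xi,\xi^{1/8})$. We have
$$\int_{\mathbb R}\frac{\delta^2\,dz}{(a_0z^2+1/v)^2}=C\delta^2v^{3/2},\qquad\int_{\mathbb R}\min\Big\{\frac{\delta^2}{z^4},\frac{\delta^{1/4}}{|z|^{1/2}}\Big\}dz=C\delta^{1/2}.$$
Since the normal density is bounded, it follows that
$$E\{\min(\xi^2,\xi^{1/4})\mid v_{j-1}\}\le C\delta^2\min(v_{j-1},1/\delta)^{3/2}.$$
Combining this with (5.5) and (5.7) gives
$$\|y_j^{1/8}-1\|_2\le C\{\eta+\psi_s(\delta)^{1/2}\}+\gamma\|y_{j-1}^{1/8}-1\|_2 .$$
Iterate for $h$ steps, or to time zero. The starting value is at most $C\sqrt n$. The claim follows from $\log y\le8(y^{1/8}-1)$. ∎

Near $(a,b)=(0,1)$, upward rounding errors accumulate. There we transfer weight from $b$ to $a$ instead. The next lemma needs no upper bound on $b$ beyond (A.3).

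**Lemma 5.** *Let $\theta$ satisfy (A), and let $\delta\ge1/n$ be small enough. Suppose that $\mu'=\mu$ and that $a_i',b_i'\ge0$ are within $\delta$ of $a_i,b_i$. Suppose also that*
$$a_i'\ge a_i\quad\text{and}\quad a_i'+b_i'=a_i+b_i\qquad\text{whenever }b_i>1/4 .$$
*Then $E\phi(y_i)\le C\delta$ for all $i$.*

*Proof.* We bound $E\phi(y_i)$ directly when $b_i\le1/4$, and by a one-step inequality when $b_i>1/4$.

*The case $b_i\le1/4$.* All the $b_j'$ are at most one, so (5.2) gives $E|D_j|\le Cn^2$. On the window, $b_j$ and $b_j'$ are at most $1/3$. Therefore, up to a remainder with mean at most $Cn^23^{-h}$,
$$\phi(y_i)\le\frac{|D_i|}{\min(v_i,v_i')}\le\delta\sum_{k=1}^{h\wedge i}3^{1-k}\frac{(1+W_{i-k})v_{i-k}}{\min(v_i,v_i')}.\tag{5.8}$$

If $a_i\le1/2$, then $EA_j\le4/5$ on the window. Hence $Ev_{i-k}\le C$ for $k\le h$. The denominators are at least one, so the right side of (5.8) has mean at most $C\delta$.

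If $a_i>1/2$, then $a_j,a_j'\ge1/4$ and $EA_j^{3/4}\le\gamma<1$ on the window. Hence $Ev_{i-k}^{3/4}\le C$ for $k\le h$. Also,
$$\min(v_i,v_i')\ge1+X_{i-1}^2/4\ge(4^{-k}W_{i-1}\cdots W_{i-k}\,v_{i-k})^{1/4}.$$
The $k$th term of (5.8) thus has mean at most $C\delta\,3^{-k}(\sqrt2\,EW^{-1/4})^k$. These bounds are summable, because $\sqrt2\,EW^{-1/4}=2^{1/4}\Gamma(1/4)/\sqrt\pi<2.5$.

*The case $b_i>1/4$.* Condition on $v_{i-1}$ and $y=y_{i-1}$, and drop the time indices. Put $\Delta=a'-a=b-b'\in[0,\delta]$, and note that $b,b'\ge1/5$. Define
$$A=aW+b,\qquad A'=a'W+b'=A+\Delta(W-1),\qquad N=a'W+b'y .$$
The ratio $y_i=(\mu+Nv_{i-1})/(\mu+Av_{i-1})$ lies between $1$ and $N/A$. Hence $\phi(y_i)\le\phi(N/A)$. With $G=\phi(y)-\phi(N/A')$, direct calculation gives
$$\phi(N/A)=\phi(y)-G+\Delta(W-1)\Big\{\frac{a'W}{AA'}+\frac{b'y}{AA'}-\frac1N\Big\}.\tag{5.9}$$

Put $w=a'W/A'$, so that $N/A'=w+(1-w)y$. Convexity of $\phi$ gives $G\ge w\phi(y)$. Since $A'\le1+W$, we obtain $EG\ge ca'\phi(y)$.

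Now take expectations of the three terms involving $\Delta$. The first contributes at most $C\delta a'$. The second contributes at most zero, because $1/(AA')$ is nonincreasing in $W$ and $E(W-1)=0$. By Gaussian integration by parts, the third contributes exactly $2\Delta E(a'W/N^2)$.

If $y\ge1/2$, then $N\ge1/10$, and this last quantity is at most $C\delta a'$. If $y<1/2$, then $yN/A'\le1/2$ and $y\le5N$, so
$$G=w(1-y)\Big(\frac{A'}{yN}-1\Big)\ge\frac{a'W}{4yN}\ge\frac{a'W}{20N^2}.$$
The third contribution is then at most $40\delta\,EG\le EG/2$. In both cases, (5.9) yields, after removing the conditioning,
$$E\phi(y_i)\le(1-ca_i')E\phi(y_{i-1})+C\delta a_i'\le\max\{E\phi(y_{i-1}),C\delta/c\}.$$

Induction from $\phi(y_0)=0$, using the two cases, completes the proof. ∎

### 5.3 Proof of Theorem 1

*Upper bound.* Take $\delta_2=\epsilon_n$ and use the net points $(\bar\mu,\bar a+\delta_2,0)$. Apply Lemma 4 to $(\mu,\bar a+\delta_2,0)$, and then use (5.3) to replace $\mu$ by $\bar\mu$. This gives (i).

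*Lower bound.* For the two terms of the rate, take
$$\theta_\tau=(1+\delta g_\tau,0,0)\qquad\text{and}\qquad\theta_\tau=(1,\delta g_\tau,0).$$
Define $f_*$ by replacing $g_\tau$ with $1$. By (5.3) and Lemma 4, we may take $\chi=\delta^2$.

On an active block, apart from its first time, $y_i-1$ equals $\delta$ in the first family and $\delta W_{i-1}$ in the second. Since $m\delta^2\asymp1$, property (B) follows from the law of large numbers. ∎

Both families also lie in $\mathcal G_s$ and $\mathcal G$. They supply the terms $e_n(\iota_1,1)$ and $e_n(\iota_2,1)$ in Theorem 2.

### 5.4 Proof of Theorem 2

#### 5.4.1 Upper bound on $\mathcal G_s$

Take $\delta_2=\epsilon_n$ and $\delta_3=(ne_{n,s}^2)^{-\iota_3}$. In each of the three regimes, $\psi_s(\delta_3)\asymp e_{n,s}^2$. By Lemma 4 and (5.3), the net points $(\bar\mu,\bar a+\delta_2,\bar b+\delta_3)$ satisfy (i).

#### 5.4.2 Lower bound on $\mathcal G_s$

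For later use, we allow $s\le1$ and treat two families together:
$$\theta_\tau=(1,\ s-\delta,\ \delta g_\tau)\qquad\text{or}\qquad\theta_\tau=(1,\ s-\delta g_\tau,\ \delta g_\tau).\tag{5.10}$$
The first, with $\iota=\iota_3$, is the one needed here. Let $f_*$ correspond to $(1,s-\delta,\delta)$. By Lemma 4 and (5.3), we may take $\chi=\psi_s(\delta)$. It remains to prove (B).

On an active block, $v_i=1+a_iW_{i-1}v_{i-1}$ with $s-\delta\le a_i\le s$, while $(a_i',b_i')=(s-\delta,\delta)$. Put $\ell=\lceil\log^2n\rceil$. For $t+m<j\le t+2m$, define
$$u_j=\min\Big\{\frac1\delta,\ \max_{0\le k\le\ell}s^kW_{j-1}\cdots W_{j-k}\Big\},\qquad\xi_j=\delta^2u_j^2\,\mathbf 1\Big\{W_j\le\frac1{4u_j}\Big\}.$$
These variables are independent of $\mathcal F_t$. They satisfy $u_j\ge1$ and $0\le\xi_j\le1$.

Since $\ell\delta\to0$, we have $v_j\ge u_j/2$. Also $v_j'\ge1+(s-\delta)X_{j-1}^2\ge v_j/2$, so
$$D_{j+1}\ge\delta v_j'-\delta X_j^2\ge\delta v_j(1/2-W_j).$$
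If $W_j\le1/(4u_j)$, then $D_{j+1}\ge\delta v_j/4$ and $v_{j+1}/v_j\le1/v_j+W_j\le3/u_j$. It follows that $y_{j+1}-1\ge\delta u_j/12$. The block therefore contributes at least $\Xi/144$ to $Q$, where $\Xi=\sum_j\xi_j$.

To bound $E\Xi$, we use Cramér's estimate (Feller, 1971, Section XII.5). Suppose a random walk has non-lattice steps $S$ with $ES<0$, $Ee^{\alpha S}=1$ and $E|S|e^{\alpha S}<\infty$ for some $\alpha>0$. Then its supremum exceeds $z$ with probability asymptotic to a positive multiple of $e^{-\alpha z}$. Taking $S=\log(sW)$ gives
$$P\Big(\sup_ks^kW_1\cdots W_k>x\Big)\ge cx^{-\alpha(s)},\qquad x\ge1 .$$
By Markov's inequality, the indices $k>\ell$ contribute at most $\sum_{k>\ell}(EW^{1/2})^k$. This decays faster than every power of $n$. Hence $P(u_j>x)\ge cx^{-\alpha(s)}$ for $1\le x<1/\delta$.

Now $E(\xi_j\mid\mathcal F_{j-1})\asymp\delta^2u_j^{3/2}$. Integrating the tail and using (5.4), we obtain $E\Xi\ge cm\psi_s(\delta)\ge c$.

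The same conditional mean is at most $C\sqrt\delta$. Moreover, $\xi_j$ and $\xi_{j'}$ are independent when $|j-j'|>\ell$. Therefore
$$E\Xi^2\le(E\Xi)^2+(1+C\ell\sqrt\delta)E\Xi\le C(E\Xi)^2 .$$
The Paley–Zygmund inequality gives (B). This proves part (i).

#### 5.4.3 Upper bound on $\mathcal G$

Take $\delta_2=\delta_3=\delta=\epsilon_n^3$. Before choosing representatives, we refine the cells so as to control the accumulated error in persistence. Put
$$\zeta_i(\theta)=\log\max(a_i+b_i,1/5).$$
This varies by at most $10\delta$ within a cell. Fix a member $\theta^0$ of the cell, and put
$$S_i(\theta)=\sum_{j\le i}\{\zeta_j(\theta)-\zeta_j(\theta^0)\},\qquad p=\lceil\epsilon_n^{-2}\rceil.$$

Split the cell according to the integers $\lfloor S_{kp}(\theta)/(10p\delta)\rfloor$ for $0\le k\le n/p$. These start at zero and change by at most one at each step. There are thus at most $3^{n/p}\le3^{n\epsilon_n^2}$ parts, which condition (i) permits.

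Choose a representative $\bar\theta$ in each part. For $\theta$ in that part, the numbers $t_i=\zeta_i(\theta)-\zeta_i(\bar\theta)$ satisfy
$$|t_i|\le10\delta,\qquad|t_1+\dots+t_i|\le30p\delta\le60\epsilon_n.\tag{5.11}$$
Use the net point
$$\theta'=\big(\bar\mu,\ \bar a+55\delta\bar b,\ (1-55\delta)\bar b\big).\tag{5.12}$$

To bound its divergence, introduce the auxiliary sequences $\tilde\theta_i=(\mu_i,e^{t_i}a_i',e^{t_i}b_i')$. Their lag coefficients are within $C\delta$ of those of $\theta$. If $b_i>1/4$, then $\bar b_i\ge1/5$, and so
$$\tilde a_i+\tilde b_i=a_i+b_i,\qquad\tilde a_i\ge a_i'-10\delta\ge a_i-\delta+11\delta-10\delta=a_i .$$
Lemma 5, applied with $C\epsilon_n^2$ in place of $\delta$, gives $E\phi(\tilde v_i/v_i)\le C\epsilon_n^2$.

By (5.11), the corresponding terms of (5.1) for $\theta'$ and $\tilde\theta$ agree up to factors $e^{O(\epsilon_n)}$. Condition (i) now follows from (5.3).

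#### 5.4.4 Lower bound on $\mathcal G$

The following lemma also covers the integrated model.

**Lemma 6.** *Suppose that on every active block*
$$v_i=1+\beta v_{i-1},\qquad D_i=\delta Y_{i-1}v_{i-1}+\beta'D_{i-1},$$
*with constants $\beta,\beta'\in[1-1/m,1]$. Then (B) holds in each of the following cases:*

- *$Y_j=W_j$ for all $j$, or $Y_j=1$ for all $j$, and $m^3\delta^2\asymp1$;*
- *$Y_j=W_j-1$ for all $j$, and $m\delta\asymp1$.*

*Proof.* For $t+m\le j\le t+3m$, the variance $v_j$ is $\mathcal F_t$-measurable, and $v_j\asymp v_t+m$ with absolute constants. For $t+m<i\le t+2m$,
$$D_{i+m}-(\beta')^mD_i=\delta\sum_{j=i}^{i+m-1}(\beta')^{i+m-1-j}v_jY_j .$$
Dividing by $v_t+m$ gives
$$|y_{i+m}-1|+|y_i-1|\ge c|V_i|,\qquad V_i=\delta\sum_{j=i}^{i+m-1}c_{ij}Y_j,$$
where the weights $c_{ij}\in[c,C]$ are $\mathcal F_t$-measurable. This bound holds whatever discrepancy is carried into the block.

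The conditional second moment $E(V_i^2\mid\mathcal F_t)$ has order $\delta^2m^2$ in the first case and $\delta^2m$ in the second. In both cases it has order $1/m$, and $E(V_i^4\mid\mathcal F_t)\le C/m^2$. By the Paley–Zygmund inequality, the pair of times $\{i,i+m\}$ contributes at least $c/m$ to $Q$ with conditional probability at least $c$.

There are $m$ disjoint such pairs. The number that make this contribution is at most $m$ and has conditional mean at least $cm$. It is therefore at least $cm/2$ with conditional probability at least $c/2$. ∎

Put $\beta=1-1/m$. For the terms $e_n(\iota_2,3)$ and $e_n(\iota_3,3)$, take respectively
$$\theta_\tau=(1,\ \delta g_\tau,\ \beta)\qquad\text{and}\qquad\theta_\tau=(1,\ 0,\ \beta+\delta g_\tau).$$
Set $Y_j=W_j$ for the first family and $Y_j=1$ for the second. Here $K\asymp n^{3/(2\iota+3)}$, so $m^3\delta^2\asymp1$. Thus $m\delta\to0$, and both families lie in $\mathcal G$.

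Let $f_*$ correspond to $(1,0,\beta)$. Its variances $v_i^*$ are nonrandom and increasing, and
$$0\le v_i-v_i^*=\delta\sum_{j=1}^i\beta^{i-j}g_\tau(j/n)Y_{j-1}v_{j-1}.$$
Since $\|Y_j\|_2\le\sqrt3$ and $4m\delta\le1$, induction gives $\|v_i-v_i^*\|_2\le4m\delta\,v_i^*$. Using $\mathrm k\le\phi$, we obtain $KL(f_{\theta_\tau},f_*)\le8nm^2\delta^2$. So we may take $\chi=m^2\delta^2$.

Property (B) follows from (5.2) and Lemma 6. This proves part (ii). ∎

### 5.5 Proof of Theorem 3

#### 5.5.1 Upper bounds

For $\rho>0$, take $\delta_2=\delta_3=\delta=\epsilon_n^{4/3}$ and use the net points $(\bar\mu,\bar a-\delta,\bar b+\delta)$. Lemma 4 applies to $(\mu,a,\bar b+\delta)$ with $s=1$ and $\beta=1-\rho$, and $\psi_1(2\delta)\asymp\epsilon_n^2$. Since $a\ge\rho$, the ratios $\bar\mu/\mu$ and $(\bar a-\delta)/a$ are $e^{O(\epsilon_n)}$. Condition (i) follows from (5.3).

For $\rho=0$, take $\delta_2=\delta_3=\delta=\epsilon_n^2$ and use the net points (5.12), without refining the cells. Here $a'+b'=a+b=1$, and $a_i'\ge a_i$ whenever $b_i>1/4$. Lemma 5 and (5.3) give (i).

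#### 5.5.2 Lower bounds from the lag coefficient

For $\rho>0$, use the second family in (5.10) with $s=1$ and $\iota=\iota_2$. Since $\psi_1(\delta)\asymp\delta^{3/2}$, Section 5.4.2 gives the term $e_n(\iota_2,4/3)$.

For $\rho=0$, take
$$\theta_\tau=(1,\ \delta g_\tau,\ 1-\delta g_\tau),\tag{5.13}$$
and let $f_*$ correspond to $(1,\delta,1-\delta)$. By Lemma 5, we may take $\chi=\delta$. This corresponds to $K\asymp n^{1/(\iota_2+1)}$ and to the term $e_n(\iota_2,2)$.

For large $C_0$, we have $m\delta\le1$ and $m\delta\asymp1$. By (5.2), Lemma 6 applies with $\beta=1$, $\beta'=1-\delta$ and $Y_j=W_j-1$.

#### 5.5.3 Lower bound from the intercept

Take $\theta_\tau=(1+\delta g_\tau,1,0)$, which lies in every $\mathcal I_\rho$. Define $f_*$ by replacing $g_\tau$ with $1$. By (5.3), we may take $\chi=\delta^2$.

We verify (iii) directly. The active blocks contain at least $c_2n$ times, for some $c_2>0$, and at these times $y_i-1=\delta/v_i$. So it is enough to show that $v_i$ is rarely large.

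For $B>1$, put $F_i=(B+v_i)^{1/2}$ and $u=v_i/(B+v_i)$. With the expectation on the right taken over $W$ only,
$$E(F_{i+1}/F_i\mid\mathcal F_{i-1})\le(M/B)^{1/2}+E(1-u+uW)^{1/2}\le(1+CB^{-1/2})\,\gamma^{\mathbf 1\{v_i>B\}}.$$
Here $\gamma=\max_{1/2\le u\le1}E(1-u+uW)^{1/2}<1$, and $C$ does not depend on $B$.

Let $N_B=\#\{i<n:v_i>B\}$. Iterating and using $F_n\ge F_0$, we obtain $E\gamma^{-N_B}\le e^{Cn/\sqrt B}$. For a large fixed $B$, Markov's inequality gives $P(N_B\ge c_2n/2)\le e^{-cn}$. Off this event,
$$Q\ge(c_2n/2-1)\delta^2/B^2\ge cK.$$
Since $K\le n$, condition (iii) follows. ∎

### 5.6 Proof of Theorem 4

The second family in (5.10) has the form $(1,s-g,g)$, and the family (5.13) has the form $(1,g,1-g)$. Use the former for $\mathcal G_s$ and, with $s=1$, for $\mathcal I_\rho$ when $\rho>0$. Use the latter for $\mathcal I_0$. Since the smoothness levels are equal, the chosen family gives the full rate $\epsilon_n$. Put $c_*=s/4$ for $\mathcal G_s$ and $c_*=(1-\rho)/4$ for $\mathcal I_\rho$.

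For $k\ge1$, run the hypercube construction on $J_k=[2^{-k},2^{1-k}]$, with $2^{-k}L$ in place of $L$. Take $g=\bar g+\delta g_\tau$, where the background $\bar g\in\mathcal H^\iota(L)$ has values in $[0,c_*]$ and vanishes on $J_k$. Let $f_*$ correspond to $g=\bar g+\delta$.

Conditions (ii) and (iii) hold uniformly in $\bar g$. Indeed, Lemmas 4 and 5 are uniform over Hölder balls. The proofs of (B) use only the coefficients on the active block and hold for every past.

Lemma 2 therefore gives a constant $c_k>0$ with the following property. For all large $n$, uniformly in $\bar g$, the expected posterior mass of $\{r_n\ge c_k\epsilon_n\}$, averaged over $\tau\in\Omega$, is at least $1/2$. Choose such an $n_k>n_{k-1}$, large enough that $\eta_{n_k}\le c_k$ and that the corresponding amplitude satisfies $\delta^{(k)}\le2^{-k}c_*$. Let $\Omega_k$ and $g^{(k)}_\tau$ be the corresponding set and functions.

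Draw $\tau^{(k)}$ uniformly from $\Omega_k$, independently for different $k$, and put
$$g=\sum_{k\ge1}\delta^{(k)}g^{(k)}_{\tau^{(k)}} .$$
Then $g\in\mathcal H^\iota(L)$ and $0\le g\le c_*$, so $g$ defines a member of $\Theta$.

Let $p_k(g)$ be the expected posterior mass of $\{r_n\ge\eta_n\epsilon_n\}$ under this truth at $n=n_k$. Conditioning on all $\tau^{(l)}$ with $l\ne k$ shows that $p_k(g)$ has mean at least $1/2$. Since $0\le p_k\le1$, the reverse Fatou lemma shows that $\limsup_kp_k(g)$ also has mean at least $1/2$. Some realization of $g$ therefore satisfies $\limsup_kp_k(g)\ge1/2$, and it gives the required $\theta_0$. ∎
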